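\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\M}{\mathbf{M}\,}
\newcommand{\Not}{\mathtt{not}\ }
\newcommand{\wv}{\mathbb{W}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Orb}{\mathsf{Orb}}
\newcommand{\LogOrb}{\mathsf{LogOrb}}
\newcommand{\cK}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\p}[1]{\mathit{#1}}

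\title{The Expressive Power of Epistemic Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic splitting allows an epistemic logic program to be evaluated layer by layer, and was proposed as a way of making rival semantics agree on part of the language. We determine how large that part is and what can be expressed in it. First, we characterise the world views of finite programs that are shared by all semantics which satisfy splitting, extend the stable model semantics and ignore rules with a false body. We then consider disjunctive programs with variables, without constants or function symbols, over arbitrary finite databases. No order on the domain is assumed. Their expressive power turns out to be governed by the symmetry of the input. Let $o_k$ be the number of orbits of $k$-tuples under the automorphisms of the database. A query can be expressed in the agreed fragment if and only if, for some $k$, it is decidable in polynomial time with at most $o_k$ calls to a $\Stwo$ oracle. It can be expressed by a stratified program if and only if, for some $k$, at most $\log_2 o_k$ calls suffice. Moreover, the hierarchy of epistemic strata collapses: an objective program followed by \emph{one} epistemic rule expresses every stratified query. Over the natural numbers, in contrast, the hierarchy is strict, and transfinite splitting defines exactly the sets constructible before the least recursively inaccessible ordinal.
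\end{abstract}

\section{Introduction}

Epistemic specifications \citep{gelfond91} add to Answer Set Programming (ASP) the subjective literals $\K l$ and $\M l$, which ask whether $l$ holds in all or in some of the stable models. A program can thus refer to its own set of models, called a \emph{world view}, and many competing definitions of that notion have been given \citep[see][]{ffg22}. \citet{cff21} proposed to compare them through general properties. Their central property, \emph{epistemic splitting}, says that when a top part of a program consults a bottom part only through subjective literals, the bottom can be solved first. All semantics that extend ASP and have this property coincide on finite stratified programs \citep[Theorem~7]{fandinno19}.

This leaves two questions about the value of such an agreement. Which world views are settled by the property, so that the choice of semantics does not matter? And which problems can be solved by a programmer who relies on nothing else? The complexity of the unrestricted language is known \citep{truszczynski11,efhw24}, but it answers neither question.

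In this paper we answer both. We add one elementary requirement, namely that a rule with $\bot$ in its body can be deleted. For finite programs, the world views common to all the resulting semantics are exactly those that admit a certain level mapping (Theorem~\ref{thm:agree}). Our Main Theorem then identifies the database queries expressible in this fragment, and in its stratified part, on every class of finite databases. In both cases the answer is polynomial time with a bounded number of calls to a $\Stwo$ oracle. The bound does not depend on the size of the database, but on its number of orbits: it is polynomial in that number for the whole fragment, and logarithmic for stratified programs. The theorem also gives a normal form. However many strata a program has, its query is expressed by an objective program together with the single rule
\begin{equation}\label{eq:one}
q(\bar X)\leftarrow \M a(\bar X,\bar Y),\ \Not\M b(\bar X,\bar Y).
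\end{equation}
In fact, one application of splitting suffices to reproduce the entire world view of a stratified program (Corollary~\ref{cor:two}). This is the opposite of what happens with stratified negation, whose hierarchy is strict on finite databases \citep{kolaitis91}. These results concern the disjunctive language of \citet{cff21}. For programs without disjunction we obtain them only on classes of databases with polynomial-time canonical forms.

The closest earlier work concerns generalised quantifiers. On \emph{ordered} structures, \citet{stewart93} and \citet{gottlob97} showed that suitable quantifier logics capture logarithmic space with an oracle and have a normal form of the same shape as~\eqref{eq:one}. \citet{egv97} applied such quantifiers to modular logic programs. The ordered case of our result on stratified programs is essentially an instance of that theory. \citet{dgh98} showed that those characterisations are unlikely to extend to unordered structures, where a symmetric input permits few different oracle questions. We turn this obstacle into an exact characterisation, and show that the normal form survives without order. Measuring resources by a number of classes of tuples goes back to \citet{av95}. Our level mappings follow the idea of weak stratification \citep{pp90}, and our results on infinite databases are the epistemic counterpart of the theorem that locally stratified programs define the hyperarithmetic sets \citep{bms95}.

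Section~\ref{sec:motiv} motivates the problem and Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:layered} characterises the world views determined by splitting, and Section~\ref{sec:main} proves the Main Theorem. Section~\ref{sec:inf} treats the natural numbers. Section~\ref{sec:plan} applies the results to conformant planning, and Section~\ref{sec:concl} concludes.

\section{Motivation}\label{sec:motiv}

\begin{example}
In the scholarship problem of \citet{gelfond91}, an objective program describes who is eligible, and undecided cases are sent to a committee:
\[
\p{interview}(X)\leftarrow \Not\K\p{eligible}(X),\ \Not\K{\sim}\p{eligible}(X).
\]
Suppose that a second program reads $\K\p{interview}(X)$ and has one stable model for each feasible timetable. A third one reads which rooms are occupied in every timetable and searches for staff rotas, and so on.
\end{example}

Each layer solves a search problem whose input depends on all the solutions of the previous layer. One might therefore expect every new layer to add expressive power. There is, however, a limit to what a layer can pass on. If exchanging two students leaves the database unchanged, then a stable model may treat them differently, but a subjective literal cannot. With a million interchangeable students, the literals $\K\p{eligible}(X)$ transmit one bit. We will see that the number of distinguishable tuples is the resource that matters, and that the number of strata is not.

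Splitting also applies to some programs that are not stratified.

\begin{example}\label{ex:win}
Let an objective program define $\p{move}$, and add the rule
\[
\p{win}(X)\leftarrow \M\p{move}(X,Y),\ \Not\K\p{win}(Y).
\]
The ground instances of this rule are cyclic. After splitting off the objective part, the instances with an impossible move have $\bot$ in their bodies. If the possible moves form a finite acyclic graph, deleting those instances leaves a program that can be split again and again.
\end{example}

Here the number of layers depends on the data. The world view is nevertheless the same in every semantics that permits these steps.

\section{Background}\label{sec:back}

An \emph{objective literal} is $\top$, $\bot$, or an atom preceded by at most two default negations. A \emph{subjective literal} has the form $\K l$, $\M l$, $\Not\K l$ or $\Not\M l$, where $l$ is an objective literal containing an atom. A \emph{rule} has a possibly empty disjunction of atoms as its head and a finite list of literals as its body. We write $\Obj(r)$ for the atoms in the head and the objective literals of $r$, and $\Sub(r)$ for those in its subjective literals. A program is \emph{objective} if it has no subjective literals, and then $\SM[\Pi]$ is its set of stable models. It is \emph{normal} if no head has more than one atom. The following is immediate from the definition of stable model.

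\begin{observation}\label{obs:disjoint}
Rules with $\bot$ in the body do not affect stable models. The stable models of a union of objective programs with pairwise disjoint sets of atoms are the unions of one stable model of each.
\end{observation}

A non-empty set $\wv$ of interpretations satisfies $\K l$ if all its members satisfy $l$, and $\M l$ if some member does. The \emph{profile} of an atom $a$ in $\wv$ is the pair of truth values of $\M a$ and $\M\Not a$. It fixes the value of every subjective literal on $a$. The program $\Pi^\wv$ results from replacing each subjective literal by its value, $\top$ or $\bot$, in $\wv$. We call $\wv$ a \emph{G91-world view} of $\Pi$ if $\wv=\SM[\Pi^\wv]$.

A \emph{semantics} assigns a set of world views to each ground program. The first two properties below are due to \citet{cff21}.

\begin{property}[Supra-ASP]\label{p:asp}
An objective program $\Pi$ has the single world view $\SM[\Pi]$ if this set is non-empty, and none otherwise.
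\end{property}

A \emph{splitting} of $\Pi$ at a set $U$ of atoms is a partition of $\Pi$ into a bottom $B$, all of whose atoms are in $U$, and a top, whose rules $r$ satisfy $\Obj(r)\cap U=\emptyset$. We obtain $E_U(\Pi,\wv_b)$ from the top by replacing the subjective literals on atoms of $U$ by their values in $\wv_b$.

\begin{property}[Epistemic splitting]\label{p:split}
For every splitting, the world views of $\Pi$ are the sets $\wv_b\sqcup\wv_t=\{I\cup J\mid I\in\wv_b,\ J\in\wv_t\}$, where $\wv_b$ is a world view of $B$ and $\wv_t$ is a world view of $E_U(\Pi,\wv_b)$.
\end{property}

\begin{property}[Deletion]\label{p:del}
Removing rules that have $\bot$ in the body does not change the world views.
\end{property}

A \emph{splitting semantics} is one with these three properties. G91 is a splitting semantics: Property~\ref{p:split} is the Main Theorem of \citet{cff21}, and the other two are obvious. In G91, the members of $\wv_b$ lie inside $U$ and those of $\wv_t$ lie outside $U$. Hence every atom has the same profile in $\wv_b\sqcup\wv_t$ as in the factor it belongs to. The founded semantics of \citet{cff19} is another splitting semantics; its splitting theorem is due to \citet{fandinno19}.

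A \emph{program with variables} is a finite set of rules without constants or function symbols. Some predicates, including equality, are \emph{input} predicates and occur only in objective body literals. A \emph{database} $D$ is a structure for the input predicates with a non-empty domain. The ground program $\Pi[D]$ consists of all instances of the rules over that domain, with each input literal replaced by its value in $D$. Its atoms are taken to be all ground atoms of the other predicates. We call $\Pi$ \emph{stratified} if those other predicates can be given integer levels such that, in each rule, the ones occurring objectively have a common level, higher than the levels of the ones occurring subjectively.

A \emph{query} $Q$ maps each database $D$ to a relation $Q(D)$ of fixed arity on its domain, and commutes with isomorphisms. Its complexity is that of deciding $\bar a\in Q(D)$ from a standard encoding of $(D,\bar a)$. Recall that $\Stwo=\NP^\NP$. Deciding whether some stable model of a finite ground program satisfies a literal is in $\Stwo$, and in $\NP$ for normal programs \citep{eg95}. Conversely, we have the following.

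\begin{lemma}\label{lem:egm}
For every $\Stwo$ query $F$ on finite databases there is an objective program $P$ with a predicate $p$ such that, for all finite $D$, the program $P[D]$ has a stable model and
\[
F(D)=\{\bar a\mid \SM[P[D]]\models\M p(\bar a)\}.
\]
If $F$ is in $\NP$, then $P$ can be chosen normal.
\end{lemma}

\begin{proof}
Without the requirement that a stable model exist, this is the theorem of \citet{egm97} that brave reasoning in disjunctive Datalog captures $\Stwo$, and that of \citet{schlipf95} for normal programs and $\NP$. Neither assumes an order. To meet the requirement, add a new atom $\p{on}$ to every body, together with the rules $\p{on}\leftarrow\Not\p{off}$ and $\p{off}\leftarrow\Not\p{on}$. The stable models are now $\{\p{off}\}$ and the old ones extended by $\p{on}$.
\end{proof}

\section{World views determined by splitting}\label{sec:layered}

The next definition captures what happened in Example~\ref{ex:win}.

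\begin{definition}[Layered world view]
A G91-world view $\wv$ of a ground program $\Pi$ is \emph{layered} if the atoms can be given ordinal levels such that every rule $r$ is of one of the following kinds:
\begin{enumerate}
\item[(i)] \emph{aligned}: all atoms of $\Obj(r)$ have the same level, and each of them is higher than every atom of $\Sub(r)$;
\item[(ii)] \emph{blocked}: the body contains $\bot$, or a subjective literal that is false in $\wv$ and whose atom is lower than every atom of $\Obj(r)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:lay}
The semantics that selects the layered world views is a splitting semantics.
\end{lemma}

\begin{proof}
A constant level mapping gives Property~\ref{p:asp}. Property~\ref{p:del} holds because a rule with $\bot$ in the body is always blocked. For Property~\ref{p:split}, take a splitting at $U$ and a G91-world view $\wv=\wv_b\sqcup\wv_t$. We must show that $\wv$ is layered iff both factors are.

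A level mapping for $\wv$ clearly works for $\wv_b$. It also works for $\wv_t$. Indeed, an aligned top rule stays aligned in $E_U(\Pi,\wv_b)$, and a blocking literal either is kept or becomes $\bot$.

Conversely, combine level mappings for the factors by placing all of $U$ below all other atoms. Bottom rules keep their kind. Let $r$ be a top rule and $r'$ its image in $E_U(\Pi,\wv_b)$, and recall that $\Obj(r)\cap U=\emptyset$. If $r'$ is aligned, so is $r$. If $r'$ is blocked, then $r$ is blocked by the same literal, or by a false subjective literal on an atom of $U$.
\end{proof}

\begin{theorem}\label{thm:agree}
For a finite ground program $\Pi$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\wv$ is a world view of $\Pi$ in every splitting semantics;
\item[(ii)] $\wv$ is a layered world view of $\Pi$;
\item[(iii)] $\wv$ is the only world view of $\Pi$ in every splitting semantics.
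\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem:lay}. We derive (iii) from (ii) by induction on the number of atoms occurring in $\Pi$. Delete the rules with $\bot$ in the body. If no atom remains, Property~\ref{p:asp} applies. Otherwise, let $U$ be the set of remaining atoms of least level. A rule with an objective atom in $U$ cannot be blocked. It is therefore aligned, so it is objective and has all its atoms in $U$. These rules form the bottom $B$ of a splitting at $U$.

By Lemma~\ref{lem:lay}, $\wv=\wv_b\sqcup\wv_t$, where $\wv_b=\SM[B]$ and $\wv_t$ is a layered world view of $E_U(\Pi,\wv_b)$. In any splitting semantics, $\wv_b$ is the only world view of $B$ by Property~\ref{p:asp}, and $\wv_t$ is the only one of $E_U(\Pi,\wv_b)$ by induction. Property~\ref{p:split} gives (iii).
\end{proof}

\begin{definition}
A program $\Pi$ with an output predicate $q$ \emph{determines} the query $Q$ on a class $\cK$ of databases if, for every $D\in\cK$, the program $\Pi[D]$ has a layered world view $\wv$ and $Q(D)=\{\bar a\mid\wv\models\K q(\bar a)\}$.
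\end{definition}

On finite databases, this says that all splitting semantics give the same single world view and that it yields the answer $Q(D)$. Every G91-world view of a stratified program is layered.

The levels need not be known in advance. The following \emph{greedy evaluation} builds an increasing sequence of sets $V_\alpha$ of \emph{settled} atoms, and records a profile for each of them. We start with $V_0=\emptyset$ and take unions at limit ordinals. At stage $\alpha$, a rule is \emph{dead} if its body contains $\bot$ or a subjective literal made false by a recorded profile. Otherwise it is \emph{live}. A \emph{chain} from an atom $a$ is a sequence of rules $r_1,\dots,r_n$ such that $a\in\Obj(r_1)$ and consecutive rules share an objective atom. An unsettled atom $a$ is \emph{ready} if
\begin{equation}\label{eq:ready}
\text{every chain $r_1,\dots,r_n$ from $a$ contains a dead rule or has } \Sub(r_n)\subseteq V_\alpha .
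\end{equation}
Let $U_\alpha$ be the set of ready atoms. Let $B_\alpha$ consist of the live rules with an objective atom in $U_\alpha$, with their subjective literals replaced by $\top$. We record the profiles of the atoms of $U_\alpha$ in $\SM[B_\alpha]$ and put $V_{\alpha+1}=V_\alpha\cup U_\alpha$.

\begin{lemma}\label{lem:greedy}
Let $\wv$ be a layered world view of a possibly infinite ground program $\Pi$. Then the recorded profiles are those of $\wv$, and $U_\alpha\neq\emptyset$ unless all atoms are settled. In particular, $\Pi$ has no other layered world view.
\end{lemma}

\begin{proof}
We show by induction that the recorded profiles are correct and that every live rule $r$ has $\Obj(r)$ contained in $V_\alpha$ or disjoint from it. Limit stages are immediate.

Let $r$ be live at stage $\alpha$, with $a\in\Obj(r)\cap U_\alpha$. By induction, all of $\Obj(r)$ is unsettled, and \eqref{eq:ready} gives $\Sub(r)\subseteq V_\alpha$. Prefixing $r$ to a chain from any $b\in\Obj(r)$ gives a chain from $a$, so $b$ is ready too. Thus $\Obj(r)\subseteq U_\alpha$, which preserves the second claim. It also follows that, apart from rules with $\bot$ in the body, $\Pi^\wv$ is the union of $B_\alpha$ and a program without atoms of $U_\alpha$. By Observation~\ref{obs:disjoint}, the new profiles are correct.

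Now let $a$ be an unsettled atom of least level $\gamma$. A live rule with an objective atom of level $\gamma$ is not blocked, since all lower atoms are settled. So it is aligned: its objective atoms have level $\gamma$ and its subjective atoms are settled. Applying this along any chain of live rules from $a$ shows that $a$ is ready.

Hence all atoms are eventually settled. Their profiles fix $\Pi^\wv$, and therefore $\wv$.
\end{proof}

\section{Expressive power on finite databases}\label{sec:main}

Throughout this section, $\cK$ is any class of finite databases over a fixed set of input predicates, closed under isomorphism. Two tuples of $D$ are in the same \emph{orbit} if an automorphism of $D$ maps one to the other. Let $o_k(D)$ be the number of orbits of $k$-tuples. It is $n^k$ for a linear order with $n$ elements, while for a bare set it is bounded by a function of $k$.

\begin{definition}
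A query on $\cK$ belongs to $\Orb$ if, for some $k$, it is decided by a polynomial-time algorithm that makes at most $o_k(D)$ calls to a $\Stwo$ oracle on each input $(D,\bar a)$ with $D\in\cK$. The class $\LogOrb$ is defined in the same way with at most $\log_2 o_k(D)$ calls.
\end{definition}

Calls may depend on earlier answers. We assume that algorithms are clocked, so that they stop in polynomial time whatever answers they receive.

\begin{mtheorem}
Let $Q$ be a query on $\cK$.
\begin{enumerate}
\item[(A)] The following are equivalent:
\begin{enumerate}
\item[(i)] some stratified program determines $Q$;
\item[(ii)] $Q$ is determined by rule~\eqref{eq:one} together with an objective program in which $q$ does not occur;
\item[(iii)] $Q\in\LogOrb$.
\end{enumerate}
\item[(B)] Some program determines $Q$ if and only if $Q\in\Orb$.
\end{enumerate}
\end{mtheorem}

We begin with some tools. Let $\can(D,\bar a)$ be the lexicographically least encoding of $(D,\bar a)$ over all numberings of the domain. As is well known, prefix search computes it in polynomial time with an $\NP$ oracle. Two tuples receive the same string iff they are in the same orbit. The \emph{rank} $\rho(\bar b)$ of a $k$-tuple is the number of distinct strings $\can(D,\bar c)$, with $\bar c$ a $k$-tuple, that precede $\can(D,\bar b)$. Ranks are preserved by isomorphisms, number the orbits from $0$ to $o_k(D)-1$, and are also computable in polynomial time with an $\NP$ oracle.

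\begin{lemma}\label{lem:free}
The classes $\Orb$ and $\LogOrb$ do not change if we allow, respectively, $O(o_k(D))$ and $O(1+\log o_k(D))$ calls to the $\Stwo$ oracle, together with any number of calls to an $\NP$ oracle.
\end{lemma}

\begin{proof}
Given the answers to the earlier $\Stwo$ calls, the run up to the next one is a $\mathrm{P}^\NP$ computation. Hence three questions about it are in $\Stwo$: whether there is a next call, whether that call has a positive answer, and whether the run accepts without a further call. A run with $t$ calls to the $\Stwo$ oracle can thus be simulated with $2t+2$ such calls and no others.

We have $o_{j+k}(D)\geq o_j(D)\,o_k(D)$, and $o_2(D)\geq2$ if $D$ has at least two elements. For those databases, $o_{c(k+2)}(D)\geq(2\,o_k(D))^c$, so increasing $k$ absorbs the constants. The finitely many isomorphism types with one element are handled by a table.
\end{proof}

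\subsection{Stratified programs}

Let $\Pi$ be stratified and $D$ a database. We define relations $p^+$ and $p^-$ for each non-input predicate $p$, going up through the levels. Let $P_i$ consist of the rules of $\Pi[D]$ that have an objective atom of level $i$. In these rules, evaluate the subjective literals by reading $\M p(\bar a)$ as $\bar a\in p^+$ and $\M\Not p(\bar a)$ as $\bar a\in p^-$, and the others through the duality of $\mathbf K$ and $\mathbf M$. For $p$ of level $i$, put $\bar a$ in $p^+$ if some stable model of $P_i$ contains $p(\bar a)$, and in $p^-$ if some stable model of $P_i$ omits it. Let $\Pi^*$ result from evaluating all subjective literals of $\Pi[D]$ in this way.

\begin{observation}\label{obs:star}
$\Pi[D]$ has a G91-world view iff $\SM[\Pi^*]\neq\emptyset$. In that case the world view is $\SM[\Pi^*]$, and its profiles are given by the relations $p^+$ and $p^-$.
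\end{observation}

Indeed, $\Pi^*$ consists of the programs $P_i$, which have disjoint atoms, and of constraints without atoms. If it has a stable model, then Observation~\ref{obs:disjoint} shows that $\SM[\Pi^*]$ has the stated profiles and so is a world view. Conversely, induction on the levels shows that any world view $\wv$ has those profiles, whence $\Pi[D]^\wv=\Pi^*$.

The next lemma uses the census technique \citep{hemachandra89}, counting orbits instead of tuples.

\begin{lemma}\label{lem:census}
For a stratified program, all the queries $p^+$ and $p^-$ belong to $\LogOrb$ on the class of all finite databases.
\end{lemma}

\begin{proof}
List these relations by level as $R_1,\dots,R_s$, and let $k\geq1$ bound their arities. By construction, $R_i=F_i(D,R_1,\dots,R_{i-1})$ for a $\Stwo$ query $F_i$. By induction, each $R_i$ is preserved by the automorphisms of $D$. It is therefore a union of some number $c_i\leq o_k(D)$ of orbits.

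We compute these numbers in turn. Knowing $c_1,\dots,c_{i-1}$, and given $c$, we ask whether there are relations $S_1,\dots,S_i$ such that
\begin{itemize}
\item $S_j$ is a union of exactly $c_j$ orbits for $j<i$, and $S_i$ is a union of at least $c$ orbits;
\item $S_j\subseteq F_j(D,S_1,\dots,S_{j-1})$ for all $j\leq i$.
\end{itemize}
This question is in $\Stwo$. One guesses the relations, checks the first condition with an $\NP$ oracle, and runs the $\Stwo$ tests for the polynomially many tuples in the second. By induction on $j<i$, the conditions force $S_j\subseteq R_j$, and then $S_j=R_j$ by counting. So the answer is positive iff $c\leq c_i$, and binary search finds $c_i$ with $O(1+\log o_k(D))$ calls.

Finally, we decide $\bar a\in R_i$ by asking the same question with $c=c_i$ and the further condition $\bar a\in S_i$. Since $s$ is fixed, Lemma~\ref{lem:free} applies.
\end{proof}

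For the converse, we express acceptance as the parity of a maximum, as in \citet{krentel88} and \citet{wagner90}. The orbits supply just enough names for the possible values of that maximum.

\begin{lemma}\label{lem:one}
Every $Q\in\LogOrb$ is determined by a program of the form described in (A)(ii).
\end{lemma}

\begin{proof}
Let the algorithm $\cA$ decide $Q$ with at most $t=\lfloor\log_2o_k(D)\rfloor$ calls. For any finite $D$, any $\bar a$ and any $s\in\{0,1\}^t$, run $\cA$ on $\can(D,\bar a)$, using the bits of $s$ as the answers and rejecting if it attempts more than $t$ calls. Say that $s$ is \emph{sound} if, whenever $s_i=1$, this run makes an $i$-th call and the correct answer to that call is positive. The \emph{score} of $s$ is twice its value as a binary numeral, plus one if the run accepts. The string of zeros is sound. Let $\mu(D,\bar a)$ be the largest score of a sound string, and note that $\mu(D,\bar a)\leq2\,o_k(D)-1$.

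Suppose that $D\in\cK$. The string $s^*$ of correct answers, padded with zeros, is sound. No greater string is sound: at the first position where it differs from $s^*$ it has a $1$, although the corresponding call is absent or has a negative answer. Hence $\mu(D,\bar a)$ is the score of $s^*$, and it is odd iff $\bar a\in Q(D)$.

With $\bar b$ ranging over $k$-tuples, define
\begin{align*}
A(D)&=\{(\bar a,\bar b)\mid\mu(D,\bar a)\geq2\rho(\bar b)+1\},\\
B(D)&=\{(\bar a,\bar b)\mid\mu(D,\bar a)\geq2\rho(\bar b)+2\}.
\end{align*}
Both commute with isomorphisms. Both are in $\Stwo$: compute $t$, the rank and the canonical encoding with an $\NP$ oracle, guess a string of sufficient score, and verify its positive answers. Take programs for them from Lemma~\ref{lem:egm}, with disjoint non-input predicates and outputs $a$ and $b$, and add rule~\eqref{eq:one}.

Split off the two objective programs. What remains of~\eqref{eq:one} amounts to a set of facts, and $q(\bar a)$ is among them iff $\mu(D,\bar a)=2\rho(\bar b)+1$ for some $\bar b$. The ranks take all values below $o_k(D)$, so this holds iff $\mu(D,\bar a)$ is odd.
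\end{proof}

\begin{proof}[Proof of part (A)]
Under (i), $Q$ is the complement of $q^-$ by Observation~\ref{obs:star}, so Lemma~\ref{lem:census} gives (iii). Lemma~\ref{lem:one} shows that (iii) implies (ii). A program as in (ii) is stratified.
\end{proof}

The collapse applies to whole world views, and also to programs that sometimes have none.

\begin{corollary}\label{cor:two}
For every stratified program $\Pi$ there is a stratified program $\Pi'$ with two levels such that, for every finite $D$, the program $\Pi'[D]$ has a G91-world view iff $\Pi[D]$ has one. Restricting the members of the former to the atoms of $\Pi[D]$ gives the latter.
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:census} and~\ref{lem:one} to each query $p^+$ and $p^-$, using new predicates. Put the objective programs in the bottom. The top contains the rules of the form~\eqref{eq:one}, and the rules of $\Pi$ with each subjective literal replaced by the corresponding objective literal on $p^+$ or $p^-$. For example, $\K p(\bar X)$ becomes $\Not p^-(\bar X)$.

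The bottom always has a stable model. After splitting it off, $p^+$ and $p^-$ are given by facts. By the splitting theorem of \citet{lt94}, the stable models of the top are those facts together with a stable model of $\Pi^*$. Now use Observation~\ref{obs:star}.
\end{proof}

\subsection{Repeated splitting}

\begin{proof}[Proof of part (B)]
Suppose that $\Pi$ determines $Q$, and let $k\geq1$ bound its arities. Run the greedy evaluation on $\Pi[D]$ until no atom is ready. For $D\in\cK$ this yields $Q(D)$ by Lemma~\ref{lem:greedy}. Readiness is a reachability condition and can be tested in polynomial time. By induction on the stages, the automorphisms of $D$ preserve $U_\alpha$, $B_\alpha$ and the recorded profiles. So it suffices to compute the profile of one atom in each orbit, which costs two $\Stwo$ calls. There are $O(o_k(D))$ orbits of atoms, and an $\NP$ oracle finds them. By Lemma~\ref{lem:free}, $Q\in\Orb$.

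Conversely, let $\cA$ decide $Q$ with at most $N=o_k(D)$ calls, numbered from $0$. We let the orbit of rank $i$ be responsible for call $i$. For a set $H$ of $k$-tuples, let $\p{run}(\bar a,H)$ be the run of $\cA$ on $\can(D,\bar a)$ in which call $i$ is answered positively iff $H$ contains a tuple of rank $i$. Ranks are always computed in $D$ alone. The following are $\Stwo$ queries:
\begin{align*}
F_1(D)&=\{(\bar c,\bar b)\mid\rho(\bar c)<\rho(\bar b)\},\\
F_2(D,H)&=\{(\bar a,\bar b)\mid \p{run}(\bar a,H)\text{ makes call $\rho(\bar b)$ and its correct answer is positive}\},\\
F_3(D,G)&=\{\bar a\mid \p{run}(\bar a,\{\bar c\mid(\bar a,\bar c)\in G\})\text{ accepts}\}.
\end{align*}
Take programs $P_1,P_2,P_3$ from Lemma~\ref{lem:egm}, with disjoint non-input predicates and outputs $\p{before}$, $\p{next}$ and $\p{acc}$. In $P_2$, give every non-input predicate new first arguments $\bar X,\bar Y$, so that grounding creates a separate copy for each pair $(\bar a,\bar b)$. Replace its input literals on $H(\bar Z)$ by $\K h(\bar X,\bar Y,\bar Z)$ or its negation, according to their sign. In $P_3$, replace those on $G(\bar X,\bar Z)$ by $\M\p{yes}(\bar X,\bar Z)$ or its negation. Finally, add
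\begin{align}
h(\bar X,\bar Y,\bar Z)&\leftarrow\M\p{before}(\bar Z,\bar Y),\ \M\p{yes}(\bar X,\bar Z),\label{eq:h}\\
\p{yes}(\bar X,\bar Y)&\leftarrow\p{next}(\bar X,\bar Y,\bar X,\bar Y),\notag\\
q(\bar X)&\leftarrow\M\p{acc}(\bar X).\notag
\end{align}
Assign levels to the ground atoms as follows:
\[
\begin{array}{c|c|c|c|c}
P_1 & h(\bar a,\bar b,\bar c) & \text{copy $(\bar a,\bar b)$ of $P_2$, and }\p{yes}(\bar a,\bar b) & P_3 & q\\\hline
0 & 2\rho(\bar b)+1 & 2\rho(\bar b)+2 & 2N+1 & 2N+2
\end{array}
\]
All rules are aligned except the instances of~\eqref{eq:h} with $\rho(\bar c)\geq\rho(\bar b)$. In these, $\M\p{before}(\bar c,\bar b)$ is false in $\SM[P_1[D]]$, so they can be deleted once $P_1$ has been split off. We then split off the remaining levels in turn. Each becomes a set of facts or a disjoint union of programs that have stable models. This produces a G91-world view. It is layered, because the exceptional instances are blocked.

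We claim that $\M\p{yes}(\bar a,\bar b)$ holds iff the correct run on $\can(D,\bar a)$ makes call $\rho(\bar b)$ and receives a positive answer. Assume this for smaller ranks. Then $H=\{\bar c\mid\K h(\bar a,\bar b,\bar c)\text{ holds}\}$ gives the correct answers to all earlier calls. So $\p{run}(\bar a,H)$ agrees with the correct run until it stops or poses call $\rho(\bar b)$, and the definition of $F_2$ proves the claim. Consequently $P_3$ receives the correct answers, and $\K q(\bar a)$ holds iff $\bar a\in Q(D)$.
\end{proof}

The two extremes of symmetry give familiar classes. Recall that $\Delta_3^p$ is polynomial time with a $\Stwo$ oracle, and that $\Theta_3^p$ is its restriction to logarithmically many calls.

\begin{corollary}\label{cor:extremes}
On finite linearly ordered databases, stratified programs determine exactly the $\Theta_3^p$ queries, and arbitrary programs exactly the $\Delta_3^p$ queries. On finite databases with only unary relations and equality, both determine exactly the Boolean combinations of $\Stwo$ queries.
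\end{corollary}

\begin{proof}
In the first case $o_k(D)=n^k$, where $n$ is the size of the domain. In the second, $o_k(D)$ is bounded for each $k$. By Lemma~\ref{lem:free}, both classes then consist of the queries decidable with a bounded number of calls. These include the Boolean combinations. Conversely, $\mu$ is bounded in the proof of Lemma~\ref{lem:one}, so its parity is a Boolean combination of the $\Stwo$ queries $\mu\geq j$.
\end{proof}

\subsection{Programs without disjunction}

A disjunctive layer is strong enough to compute canonical encodings. We do not know whether a normal layer is, so here we need a hypothesis.

\begin{theorem}\label{thm:normal}
Suppose that, for each tuple length, a polynomial-time algorithm maps every pair $(D,\bar a)$ with $D\in\cK$ to an encoding of it that depends only on its isomorphism type. Then the Main Theorem holds for normal programs, with $\NP$ in place of $\Stwo$ in the definitions of $\Orb$ and $\LogOrb$.
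\end{theorem}

\begin{proof}
Use the given algorithm as $\can$. Orbits and ranks can then be computed without an oracle, so only the second paragraph of the proof of Lemma~\ref{lem:free} is needed. Every question that we placed in $\Stwo$ is now in $\NP$. Outside $\cK$, the tests for $A$, $B$, $F_1$, $F_2$ and $F_3$ might depend on the encoding of the input. We make them queries by asking whether \emph{some} encoding passes the test. This stays in $\NP$ and changes nothing on $\cK$. Lemma~\ref{lem:egm} now gives normal programs, and all the rules we added are normal.
\end{proof}

The hypothesis holds, for example, for ordered databases and for graphs of bounded degree \citep{bl83}.

\section{Expressive power on the natural numbers}\label{sec:inf}

We now take the database $\mathcal N$ of natural numbers, with relations for zero, successor, addition and multiplication. Layered world views may need transfinitely many levels here. Theorem~\ref{thm:agree} is not claimed for them, since Property~\ref{p:split} says nothing about passing to a limit. They are the world views produced by the transfinite evaluation of Lemma~\ref{lem:greedy}.

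We use the following standard material \citep[see][]{hinman78,barwise75}. The \emph{hyperjump} of $Z\subseteq\mathbb N$ is a complete $\Pi^1_1(Z)$ set, and $\cO^{(d)}$ is the $d$-th hyperjump of $\emptyset$. Let $\iota$ be the least \emph{recursively inaccessible} ordinal, that is, the least admissible limit of admissible ordinals. For $f:\mathbb N\to\mathbb N$, let $E_1(f)=0$ if $f$ vanishes on the codes of all initial segments of some infinite sequence, and $E_1(f)=1$ otherwise.
\begin{enumerate}
\item[(F1)] The level $L_\iota$ of the constructible hierarchy is closed under the hyperjump, which is $\Sigma_1$-definable over it. Being admissible, it satisfies $\Sigma_1$-recursion and $\Sigma_1$-boundedness.
\item[(F2)] A subset of $\mathbb N$ is in $L_\iota$ iff it is recursive in $E_1$ in the sense of Kleene.
\item[(F3)] Some $\Delta^1_2$ set is not in $L_\iota$, and every $\Delta^1_2$ set is recursive in a set $Z$ such that $\{Z\}$ is $\Pi^1_1$.
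\end{enumerate}

\begin{theorem}\label{thm:inf}
Consider subsets of $\mathbb N$, and programs over the database $\mathcal N$.
\begin{enumerate}
\item[(i)] Stratified programs with at most $d+1$ levels determine exactly the $\Pi^1_1(\cO^{(d)})$ sets. Hence each further level adds expressive power.
\item[(ii)] Arbitrary programs determine exactly the sets in $L_\iota$.
\item[(iii)] Some program has a unique G91-world view whose output is not determined by any program.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall two facts about objective programs \citep[cf.][]{schlipf95,eg97}. A model $I$ of a countable ground program is stable iff, for each $a\in I$, the reduct has no model contained in $I\setminus\{a\}$. By propositional compactness this is an arithmetical condition. So the existence of a stable model satisfying a literal is $\Sigma^1_1$ in the program. Conversely, a normal program can guess a set and then evaluate an arithmetical formula by stratified negation, with one stable model for each guess. Every relation that is $\Sigma^1_1$ in the input relations is thus expressed by $\mathbf M$, and every $\Pi^1_1$ one by $\mathbf K$, over a program that always has stable models.

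\smallskip
\emph{Part (i).} Number the levels from $0$. By induction, the relations $p^+$ and $p^-$ of level $i$ are $\Sigma^1_1(\cO^{(i)})$, and hence recursive in $\cO^{(i+1)}$. The output is the complement of $q^-$. Conversely, let each of the first $d$ levels compute the hyperjump of the previous output, and let the last level evaluate the given $\Pi^1_1$ formula. Strictness follows because $\cO^{(d+2)}$ is $\Pi^1_1$ in $\cO^{(d+1)}$ but not in $\cO^{(d)}$.

\smallskip
\emph{Part (ii), upper bound.} Code each state of the greedy evaluation as a set of numbers. The next state is uniformly recursive in the hyperjump of the current one. By (F1), the states before stage $\iota$ belong to $L_\iota$ and form a sequence that is $\Sigma_1$ over it.

Suppose that an atom $a$ were ready at stage $\iota$. For each chain from $a$, the condition in~\eqref{eq:ready} involves finitely many atoms. So it holds at some earlier stage, and from then on. The chains form a recursive set. By $\Sigma_1$-boundedness, all these conditions hold at a single stage before $\iota$, and $a$ would already have been settled. Thus no atom is ready at stage $\iota$, and by Lemma~\ref{lem:greedy} all atoms are settled before it. Applying boundedness again, they are all settled at one stage before $\iota$. The output therefore belongs to $L_\iota$.

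\smallskip
\emph{Part (ii), lower bound.} By (F2), the characteristic function of the given set is recursive in $E_1$. Kleene's schemes can be arranged so that each computation is of one of three kinds:
\begin{itemize}
\item an \emph{immediate} one returns a value;
\item a \emph{sequential} one runs subcomputation $0$, obtains a value $v$, and returns the value of subcomputation $v+1$;
\item an \emph{oracle} one runs subcomputations $0,1,2,\dots$ and applies $E_1$ to the sequence of their values.
\end{itemize}
The kind, the immediate value and the codes of the subcomputations are computable from the code of the computation. Invalid codes can be treated as immediate, since a convergent computation never runs them.

Form a computable forest with one root for the computation on each input $n$, and with a child $\sigma i$ for each potential subcomputation $i$ of a node $\sigma$. Identify its nodes computably with the natural numbers. Call a node \emph{active} if it is really run. All roots converge, so the active nodes form a well-founded forest. We use the rules
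\begin{align*}
\p{act}(\sigma)& &&\text{for roots }\sigma,\\
\p{act}(\sigma i)&\leftarrow\K\p{act}(\sigma) &&\text{$\sigma$ oracle, or $\sigma$ sequential and $i=0$},\\
\p{act}(\sigma i)&\leftarrow\K\p{act}(\sigma),\ \K\p{val}(\sigma0,i-1) &&\text{$\sigma$ sequential, $i\geq1$},\\
\p{val}(\sigma,v)&\leftarrow\K\p{act}(\sigma) &&\text{$\sigma$ immediate with value $v$},\\
\p{val}(\sigma,v)&\leftarrow\K\p{act}(\sigma),\ \K\p{act}(\sigma i),\ \K\p{val}(\sigma i,v) &&\text{$\sigma$ sequential, $i\geq1$},\\
f(\sigma,i,v)&\leftarrow\K\p{act}(\sigma),\ \K\p{val}(\sigma i,v) &&\text{$\sigma$ oracle},\\
\p{val}(\sigma,0)&\leftarrow\K\p{act}(\sigma),\ \M\p{path}(\sigma) &&\text{$\sigma$ oracle},\\
\p{val}(\sigma,1)&\leftarrow\K\p{act}(\sigma),\ \Not\M\p{path}(\sigma) &&\text{$\sigma$ oracle},\\
q(n)&\leftarrow\K\p{val}(\sigma,1) &&\text{$\sigma$ the root for $n$}.
\end{align*}
For each $\sigma$ we add, by means of an extra argument, a copy of a program that always has stable models and reads the relation $f(\sigma,\cdot,\cdot)$ through $\mathbf K$. Its literal $\M\p{path}(\sigma)$ expresses the $\Sigma^1_1$ condition in the definition of $E_1$. The side conditions and the child relation are computable. We define them by Horn rules at level $0$ and test them through $\mathbf K$. In this way the program is finite, and an instance with a false side condition is blocked.

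Evaluate the subjective literals as intended: $\p{act}$ holds exactly for the active nodes, $\p{val}$ gives their values, $f$ lists the values of the children of active oracle nodes, and $\M\p{path}(\sigma)$ is given by the copy for $\sigma$. The reduct then amounts to exactly these facts, the corresponding facts for $q$, the Horn rules and the copies. By Observation~\ref{obs:disjoint}, its stable models form a G91-world view with the required output.

It remains to give the levels. Traverse the active forest depth first, taking roots and children in increasing order. By well-foundedness, this gives each active $\sigma$ ordinal entry and exit times $\p{in}(\sigma)<\p{out}(\sigma)$. If $\sigma$ is inactive, its nearest active ancestor $\tau$ is sequential, and we put $\beta(\sigma)=\omega\cdot\p{out}(\tau0)+4|\sigma|$, where $|\sigma|\geq1$ is the depth of $\sigma$. Place $q$ above everything else and assign
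\[
\begin{array}{l|c|c|c|c}
 & \p{act}(\sigma) & f(\sigma,\cdot,\cdot) & \text{copy for }\sigma & \p{val}(\sigma,\cdot)\\\hline
\sigma\text{ active} & \omega\cdot\p{in}(\sigma)+1 & \omega\cdot\p{out}(\sigma)+1 & \omega\cdot\p{out}(\sigma)+2 & \omega\cdot\p{out}(\sigma)+3\\
\sigma\text{ inactive} & \beta(\sigma) & \beta(\sigma)+1 & \beta(\sigma)+2 & \beta(\sigma)+3
\end{array}
\]
Consider the instances with true side conditions. If $\sigma$ is inactive, those containing $\K\p{act}(\sigma)$ are blocked by it. If $\sigma$ is active and $\sigma i$ is not, the fifth rule is blocked by $\K\p{act}(\sigma i)$, since $\beta(\sigma i)<\omega\cdot\p{out}(\sigma)$. In the same case the third rule is aligned, since $\beta(\sigma i)>\omega\cdot\p{out}(\sigma0)+3$. All other instances are aligned, by the order of the traversal and the offsets in the table.

\smallskip
\emph{Part (iii).} By (F3), there is $Z\notin L_\iota$ such that $\{Z\}$ is $\Pi^1_1$. The rule $q(X)\leftarrow\M q(X)$ has one G91-world view for each subset of $\mathbb N$. On top of it, put a program that always has stable models, reads that subset through $\mathbf K$, and makes $\M\p{bad}$ true iff the subset differs from $Z$. This is a $\Sigma^1_1$ condition. Add the constraint $\bot\leftarrow\M\p{bad}$. By splitting, there is exactly one G91-world view, and its output is $Z$. Now apply~(ii).
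\end{proof}

\section{An application to conformant planning}\label{sec:plan}

To generate conformant plans, \citet{cff21} use cyclic choice rules that produce one world view for each candidate plan. The form of these rules depends on the semantics. The Main Theorem shows that such rules are needed only to break symmetry.

Represent a planning problem, including its time steps, by a finite database $D$, and a plan by a $k$-ary relation $R$ on its domain. Suppose that ``$R$ is a valid plan for $D$'' is a $\Stwo$ query. This covers the case in which a failing execution of a plan can be guessed and checked in polynomial time. Call a plan \emph{symmetric} if every automorphism of $D$ preserves it.

\begin{corollary}
There is a program that determines a query on all finite databases and outputs a valid plan whenever a symmetric valid plan exists. No program that determines a query outputs a valid plan on any other database.
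\end{corollary}

\begin{proof}
The ranks identify symmetric plans with bit strings of length $o_k(D)$. Let $Q(D)$ be the valid plan with the lexicographically greatest string, or $\emptyset$ if there is no symmetric valid plan. Whether a given prefix extends to a valid plan is a $\Stwo$ question. So prefix search finds $Q(D)$ with $o_k(D)$ calls, besides the $\NP$ calls for the ranks. Lemma~\ref{lem:free} and part (B) give the program. The second claim holds because the value of any query is preserved by automorphisms.
\end{proof}

In the example of \citet{cff21}, exactly one of two lamps is known to be plugged in. The lamps are therefore distinguishable, and a plan can be produced in all splitting semantics alike. If both lamps are plugged in and only one may be toggled, then no valid plan is symmetric, and something beyond splitting has to make the choice.

\section{Conclusions}\label{sec:concl}

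For finite programs, the world views on which all splitting semantics agree are the layered ones. We have found the exact expressive power of this fragment and of its stratified part; Table~\ref{tab:summary} collects the results. On finite databases, the number of strata is irrelevant, and the limiting resource is the number of orbits of the input. On the natural numbers every stratum counts, and even transfinite splitting falls short of the programs with a unique G91-world view.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Databases & Stratified programs & Layered world views\\\hline
All finite & $\LogOrb$ (one epistemic rule) & $\Orb$\\
Finite, ordered & $\Theta_3^p$ & $\Delta_3^p$\\
Finite, unary & Boolean closure of $\Stwo$ & Boolean closure of $\Stwo$\\
Natural numbers & $\bigcup_d\Pi^1_1(\cO^{(d)})$ (strict hierarchy) & sets in $L_\iota$\\\hline
\end{tabular}
\caption{Queries determined by disjunctive epistemic logic programs.}
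\label{tab:summary}
\end{table}

Two limitations remain. The normal form raises the arity of the predicates and relies on canonical encodings, so it is a statement about expressiveness and not a practical translation. Also, we have not decided whether the strata of \emph{normal} programs collapse on all finite databases. By Theorem~\ref{thm:normal}, a negative answer would imply that finite structures have no polynomial-time canonical forms.

\end{document}
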